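# Escaping Saddle Points When the Hessian Jumps: A Tight Rate for Delta-Convex Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for escaping saddle points usually require a Lipschitz Hessian, which rules out the Huber loss and several common activation functions. We show that it is enough for the gradient to be Lipschitz and delta-convex, with a control function that is a quadratic plus a Lipschitz function. If such an objective is bounded below, gradient steps and randomly signed negative curvature steps find, with probability at least $3/4$, a point with gradient norm at most $\varepsilon$ and smallest Hessian eigenvalue at least $-O(\sqrt\varepsilon)$. This takes $O(\varepsilon^{-5/2})$ exact gradient and Hessian evaluations, with no explicit dependence on the dimension. The guarantee concerns the actual Hessian, rather than a smoothed or averaged one. We prove a matching lower bound for all randomized local algorithms in high dimension. The assumption holds with polynomial constants for averages of $C^1$ piecewise smooth losses, and for fixed-depth networks with such activations on bounded domains. Given exact convex subproblem solutions, the method also handles a smooth, Hessian-Lipschitz loss with an $\ell_1$ penalty, a nuclear norm penalty or a positive semidefinite constraint, without any nondegeneracy condition.**

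## I. Introduction

In many non-convex learning problems the local minima are good solutions, and the obstacle to finding them is the presence of saddle points. If the Hessian is Lipschitz, cubic regularization [2] and perturbed gradient methods [3], [4] overcome this obstacle in polynomial time. Their analyses use the fact that negative curvature at a point persists over a known distance.

This fails for many problems of the form
$$\min_{x\in\mathbb R^n} h(x):=f(x)+g(x).\tag{1}$$
The Hessian of a Huber loss jumps, and an $\ell_1$ penalty is not even differentiable. Shi and Eryilmaz [1] asked how to reach a local minimum in such cases. Their Cubic Regularized ADMM treats a Hessian-Lipschitz $f$ and any convex $L_g$-smooth $g$. Its guarantee, however, only excludes saddle points with curvature below $-2L_g$, and they note that one of their own experiments violates this requirement.

Later work has followed two routes. One assumes a Lipschitz Hessian near all almost stationary points [6]. The other replaces the Hessian by the convex hull of nearby Hessians, which gives Goldstein second-order stationarity [7], [8].

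Neither route covers a saddle point lying on a jump. Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$, and let
$$h(x)=\frac12\sum_{j=1}^3\langle a_j,x\rangle_+^2-\frac5{16}\|x\|^2+(\|x\|-1)_+^3 .$$
In the unit disc this function has six quadratic pieces, and each has an eigenvalue at most $-1/8$. The origin is a saddle point, since $h(-ta_1)=-t^2/16$ for $0\le t\le1$. Yet the six Hessians average to $I/8$. The origin is therefore an exact Goldstein second-order stationary point for every radius.

We show that such saddle points can be escaped efficiently, and we determine the cost. Our assumption is that second differences of $\nabla h$ are bounded by those of $\frac\rho2\|x\|^2+\psi(x)$ for some $G$-Lipschitz function $\psi$. The constant $\rho$ measures the smooth variation of the Hessian, and $G$ measures its jumps. Our contributions are the following.

- For an $L$-smooth objective in this class with initial gap at most $\Delta$, we find a point with $\|\nabla h\|\le\varepsilon$ and $\nabla^2h\succeq-\zeta I$, with probability at least $3/4$, in
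$$O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\rho^2\Delta}{\zeta^3}+\frac{G^2\Delta}{\zeta\varepsilon^2}\Big)$$
iterations, for $\zeta\le L$ and $\varepsilon^2\le\zeta\Delta$ (Section IV). The tolerance $\zeta$ may be arbitrarily small relative to the jumps. The curvature bound holds on a whole ball of inverse polynomial radius.
- When $\zeta^2\le\rho\varepsilon$ and the ratios $\zeta/L$, $\zeta/G$ and $\varepsilon^2/(\zeta\Delta)$ are small, every randomized local algorithm needs $\Omega(G^2\Delta/(\zeta\varepsilon^2))$ queries in high dimension (Section V). For $\zeta=\sqrt{\rho\varepsilon}$ the optimal exponent is thus $5/2$, compared with $3/2$ under a Lipschitz Hessian.
- We bound $\rho$ and $G$ for $C^1$ piecewise smooth losses and fixed-depth networks. We also extend the guarantee to (1) when $f$ is smooth and Hessian-Lipschitz and $g$ is convex with a similarly controlled proximal map (Section VI).

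### A. Related Works

Davis and Drusvyatskiy [5] proved that randomly initialized proximal methods asymptotically avoid active strict saddles. Davis, Díaz and Drusvyatskiy [6] obtained rates when the Moreau envelope has a Lipschitz Hessian near its almost stationary points. That property holds for generically tilted semi-algebraic weakly convex functions, but genericity gives no bound on the constants in the rate.

For arbitrary $L$-smooth functions, Guan and So [7] and Lei et al. [8] compute Goldstein second-order stationary points by randomized smoothing. Deterministic algorithms for that task cannot be dimension-free [9]. The classes in [7], [8] are larger than ours, and [1] also allows functions $g$ outside our class. In exchange for more structure, we obtain the classical second-order condition at every tolerance.

Yun et al. [10] test second-order stationarity of shallow ReLU networks at a given point. Lu et al. [11] treat smooth objectives under linear constraints. He and Lu [12] treat conic constraints, with stationarity measured through a barrier.

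Several of our tools come from earlier work. Apart from its step sizes and a small perturbation, our algorithm is the coin-flipping method that Li and Wright [13] analyze under a Lipschitz Hessian; see also [14]. Delta-convex maps, their control functions, and their closure under composition and selection are due to Hartman [15] and Veselý and Zajíček [16]. The new step in our upper bound is to subtract the control function from the objective. This acts as a discrete form of Tanaka's formula for the local time of a martingale. Our lower bound uses hidden chains [17], negative curvature along a chain [14], and smooth indicators of progress [18].

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a derivative. Matrix variables carry the Frobenius norm. We write $\mathbb B(x,r)$ for a closed ball, $t_+=\max\{t,0\}$, and $a/0=\infty$ for $a>0$. The second difference of a map $F$ is
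$$\delta_wF(x)=F(x+w)+F(x-w)-2F(x).$$
The Hessian $\nabla^2h(x)$ is the Jacobian of $\nabla h$, where it exists. If $\nabla h$ is Lipschitz, it exists almost everywhere by Rademacher's theorem.

### B. Definitions

**Definition 1.** *A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\rho$-Hessian Lipschitz if its Hessian is $\rho$-Lipschitz.*

**Definition 2.** *Let $D$ be open and convex. A continuous map $F:D\to\mathbb R^m$ is $(\rho,G)$-controlled if there is a $G$-Lipschitz function $\psi:D\to\mathbb R$ with*
$$\|\delta_wF(x)\|\le\rho\|w\|^2+\delta_w\psi(x)\quad\text{whenever }x\pm w\in D.\tag{2}$$

Put $\Psi=\psi+\frac\rho2\|\cdot\|^2$. Then (2) holds exactly when $\Psi+\langle v,F\rangle$ is convex for every unit vector $v$. In the language of [16], $F$ is delta-convex with control function $\Psi$. In particular $\Psi$ is convex.

A map with $\rho$-Lipschitz Jacobian is $(\rho,0)$-controlled. The parameters add under sums of maps. A difference of two convex functions is controlled by their sum.

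**Definition 3.** *A point $x$ is an $(\varepsilon,\zeta)$-second-order stationary point (SOSP) of $h$ if $\|\nabla h(x)\|\le\varepsilon$, the Hessian exists at $x$, and $\nabla^2h(x)\succeq-\zeta I$.*

**Definition 4.** *A point $x$ with $h(x)<\infty$ is an $(\varepsilon,\zeta,r)$-local minimum of $h$ if there is a vector $v$ with $\|v\|\le\varepsilon$ and*
$$h(x+w)\ge h(x)+\langle v,w\rangle-\frac\zeta2\|w\|^2\quad\text{for all }\|w\|\le r .$$

Definition 4 applies to non-smooth functions. At a point where the Hessian exists it implies Definition 3, however small $r>0$ is.

## III. Problem Setup and Algorithm

We are given a $C^1$ function $h$, a point $x_0$, and tolerances $\varepsilon,\zeta>0$. Write $h_*=\inf h$.

**Assumption 1.** *$h(x_0)-h_*\le\Delta<\infty$, where $\Delta\ge\varepsilon^2/\zeta$.*

**Assumption 2.** *$h$ is $L$-smooth, with $L\ge\zeta$, on an open convex set $D$. This set contains $\mathbb B(x,\varepsilon/\zeta)$ whenever $h(x)\le h_*+16\Delta$.*

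**Assumption 3.** *$\nabla h$ is $(\rho,G)$-controlled on $D$.*

The lower bounds on $\Delta$ and $L$ can be met by enlarging these constants. If $h$ is coercive, $D$ can be taken bounded. The algorithm uses the constants $\rho$ and $G$, but never the function $\psi$. Set
$$\eta=\frac{\varepsilon}{2L},\qquad s=\min\Big\{\frac{\zeta}{2\rho},\frac{\varepsilon}{4G},\frac{\varepsilon}{2\zeta}\Big\},$$
$$\kappa=\min\Big\{\frac{\varepsilon\eta}{2},\frac{\zeta s^2}{16}\Big\},\qquad \tau=\frac\kappa\varepsilon,\qquad T=\Big\lceil\frac{32\Delta}{\kappa}\Big\rceil .$$

**Algorithm 1** Random-Sign Curvature Descent

For $t=0,\dots,T-1$:

1. Draw $\xi_t$ uniformly from $[-\tau/\sqrt n,\tau/\sqrt n]^n$ and set $y_t=x_t+\xi_t$.
2. If $\|\nabla h(y_t)\|>\varepsilon$, set $x_{t+1}=y_t-\eta\nabla h(y_t)/\|\nabla h(y_t)\|$.
3. Otherwise, if some unit vector $u_t$ satisfies $u_t^T\nabla^2h(y_t)u_t\le-\zeta/2$, draw a fair sign $\omega_t$ and set $x_{t+1}=y_t+\omega_tsu_t$.
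4. Otherwise, return $y_t$.

While $y_t\in D$, Step 1 ensures that the Hessian exists almost surely. Step 3 is taken even if it increases $h$. Near a jump of the Hessian, both signs may do so.

## IV. Convergence Analysis

We state the guarantee first. Its proof shows that $\Phi=h-\frac s2\psi$ decreases in expectation, even when $h$ does not.

**Theorem 1.** *Suppose Assumptions 1–3 hold. With probability at least $3/4$, Algorithm 1 returns an $(\varepsilon,\zeta)$-SOSP $\hat x$ within*
$$T=O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\rho^2\Delta}{\zeta^3}+\frac{G^2\Delta}{\zeta\varepsilon^2}\Big)\tag{3}$$
*iterations, and $h+\frac\zeta2\|\cdot\|^2$ is convex on $\mathbb B(\hat x,r)$, where*
$$r=\min\Big\{\frac{\tau}{2\sqrt n},\ \frac{\zeta}{128\,n^2T(\rho+G\sqrt n/\tau)}\Big\}.\tag{4}$$
*In particular, $\hat x$ is then an $(\varepsilon,\zeta,r)$-local minimum.*

**Remark 1.** *For $\rho>0$ and $\zeta=\sqrt{\rho\varepsilon}$, the bound (3) is $O(\varepsilon^{-5/2})$. Equivalently, the gradient tolerance is $O(T^{-2/5})$ and the curvature tolerance is $O(T^{-1/5})$.*

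The proof uses three lemmas. In each, $y\in D$ is a point where $H=\nabla^2h(y)$ exists and $p$ is a subgradient of $\Psi$ at $y$. Define
$$e(w)=\nabla h(y+w)-\nabla h(y)-Hw,\qquad P(w)=\Psi(y+w)-\Psi(y)-\langle p,w\rangle .$$
The function $P$ is convex and nonnegative, and $P(w)+P(-w)=\delta_w\Psi(y)$.

**Lemma 1.** *For every unit vector $v$, the function $P+\langle v,e\rangle$ is convex and nonnegative on $D-y$. Hence $\|e(w)\|\le P(w)$.*

*Proof.* Call this function $\varphi$. It differs from $(\Psi+\langle v,\nabla h\rangle)(y+\cdot)$ by an affine function, so it is convex. Also $\varphi(0)=0$. For $0<t\le1$,
$$\varphi(w)\ge\varphi(tw)/t\ge-\|e(tw)\|/t,$$
and the right side tends to $0$ as $t\to0$. □

**Lemma 2.** *If $\|u\|=1$, $u^THu\le-\zeta/2$ and $y\pm su\in D$, then*
$$\tfrac12\Phi(y+su)+\tfrac12\Phi(y-su)\le\Phi(y)-\frac{\zeta s^2}{8}.$$

*Proof.* Convexity gives $P(\pm tu)\le\frac tsP(\pm su)$ for $0\le t\le s$. By Lemma 1,
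$$\begin{aligned}\delta_{su}h(y)&=\int_0^s\langle\nabla h(y+tu)-\nabla h(y-tu),u\rangle\,dt\\&\le s^2u^THu+\int_0^s\big(P(tu)+P(-tu)\big)\,dt\\&\le-\frac{\zeta s^2}{2}+\frac s2\big(\rho s^2+\delta_{su}\psi(y)\big).\end{aligned}$$
Since $\rho s\le\zeta/2$, we obtain $\delta_{su}\Phi(y)\le-\zeta s^2/4$. □

**Lemma 3.** *Suppose $\mathbb B(x,2\tau)\subset D$, and let $y=x+\xi$ with $\xi$ drawn as in Step 1. With probability at least $1-1/(8T)$, the map $e$ is $\zeta/2$-Lipschitz on $\mathbb B(0,r)$.*

*Proof.* Put $b=2r\sqrt n\le\tau$, and let $w_i$ be $b$ times the $i$th coordinate vector. The function $q(y)=\psi(y+w_i)-\psi(y)$ satisfies $|q|\le Gb$, and $\delta_{w_i}\psi(y)=q(y)-q(y-w_i)$. The densities of $y$ and $y-w_i$ are at $L^1$ distance at most $b\sqrt n/\tau$. So the nonnegative variable $W=\sum_i\delta_{w_i}\Psi(y)$ satisfies
$$\mathbb EW\le nb^2(\rho+G\sqrt n/\tau)=4n^2r^2(\rho+G\sqrt n/\tau).$$
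By Markov's inequality and (4), $W\le r\zeta/4$ with probability at least $1-1/(8T)$.

We have $P(\pm w_i)\le W$, and the convex hull of the points $\pm w_i$ contains $\mathbb B(0,2r)$. Thus $P\le W$ on that ball. By Lemma 1, the two convex functions $P\pm\langle v,e\rangle$ take values in $[0,2W]$ there, so both are $2W/r$-Lipschitz on $\mathbb B(0,r)$. Half their difference is $\langle v,e\rangle$. As $v$ is arbitrary, $e$ is $2W/r$-Lipschitz on $\mathbb B(0,r)$. □

*Proof of Theorem 1.* If iteration $t$ returns, put $x_{t+1}=y_t$. Let $\nu$ be the first index $t$ at which the algorithm has already returned, or $h(x_t)>h_*+16\Delta$, or $t=T$. The event $\{t<\nu\}$ is determined before iteration $t$.

We have $\tau\le\varepsilon/(4L)\le\varepsilon/(4\zeta)$ and $\eta,s\le\varepsilon/(2\zeta)$. So all points used in iterations $t<\nu$ lie in $D$. Let $N_g$ and $N_c$ count the gradient steps and curvature steps among these iterations. Then $\nu\le N_g+N_c+1$.

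The function $\frac s2\psi$ is $\varepsilon/8$-Lipschitz. The three kinds of move change $\Phi$ as follows.

- The perturbation has mean zero and norm at most $\tau$. Its conditional expected effect is at most $L\tau^2/2+\varepsilon\tau/8\le\kappa/4$.
- A gradient step changes $\Phi$ by at most $-\varepsilon\eta+L\eta^2/2+\varepsilon\eta/8=-5\varepsilon\eta/8$.
- A curvature step has conditional expected effect at most $-\zeta s^2/8$, by Lemma 2.

Summing over $t<\nu$ gives
$$\mathbb E\Phi(x_\nu)-\Phi(x_0)\le\frac\kappa4\mathbb E\nu-\frac{5\varepsilon\eta}8\mathbb EN_g-\frac{\zeta s^2}8\mathbb EN_c.\tag{5}$$

To pass from $\Phi$ back to $h$, we bound the distance travelled. The curvature steps are martingale differences, so their sum has second moment $s^2\mathbb EN_c$. Hence
$$\mathbb E\|x_\nu-x_0\|\le\tau\mathbb E\nu+\eta\mathbb EN_g+s\sqrt{\mathbb EN_c}.$$
Multiply by $\varepsilon/8$ and use $2\varepsilon s\sqrt{\mathbb EN_c}\le\zeta s^2\mathbb EN_c+\varepsilon^2/\zeta$. This gives
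$$\frac s2\mathbb E[\psi(x_\nu)-\psi(x_0)]\le\frac\kappa8\mathbb E\nu+\frac{\varepsilon\eta}8\mathbb EN_g+\frac{\zeta s^2}{16}\mathbb EN_c+\frac{\varepsilon^2}{16\zeta}.\tag{6}$$
Adding (5) and (6), we get
$$\mathbb Eh(x_\nu)-h(x_0)\le\frac{3\kappa}8\mathbb E\nu-\kappa\,\mathbb E[N_g+N_c]+\frac{\varepsilon^2}{16\zeta}.$$
Since $N_g+N_c\ge\nu-1$, $\kappa\le\varepsilon^2/(64\zeta)$ and $\varepsilon^2/\zeta\le\Delta$, it follows that
$$\mathbb E\Big[h(x_\nu)-h_*+\frac{5\kappa}8\nu\Big]\le2\Delta .$$

The variable in brackets is nonnegative. If the algorithm has not returned by time $\nu$, it is at least $16\Delta$. This event therefore has probability at most $1/8$.

By a union bound, the conclusion of Lemma 3 fails at some $t<\nu$ with probability at most $1/8$. Outside these two events, the output satisfies $\|\nabla h(\hat x)\|\le\varepsilon$ and $\nabla^2h(\hat x)\succeq-\frac\zeta2I$, and $e$ is $\zeta/2$-Lipschitz on $\mathbb B(0,r)$. Then $x\mapsto\nabla h(x)+\zeta x$ is monotone on $\mathbb B(\hat x,r)$, which is the claimed convexity. Finally, (3) follows from the definition of $\kappa$ and $\zeta\le L$. □

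**Corollary 1.** *Suppose in addition that $h$ is coercive, and that every stationary point which is not a local minimum has a neighborhood on which $\lambda_{\min}(\nabla^2h)<-\zeta$ wherever the Hessian exists. For every $\gamma>0$ and all sufficiently small $\varepsilon$, the output is within distance $\gamma$ of a local minimum with probability at least $3/4$.*

*Proof.* On the good event above, the output is within $\tau$ of a fixed compact sublevel set. If the claim failed, there would be a bounded sequence of $(\varepsilon_j,\zeta)$-SOSPs, with $\varepsilon_j\to0$, at distance more than $\gamma$ from all local minima. A limit point would be stationary and not a local minimum. This contradicts the hypothesis on its neighborhood. □

The threshold for $\varepsilon$ in this corollary depends on $h$ and $\gamma$. No condition such as $2L_g<\zeta$ is needed.

## V. Optimality of the Rate

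A *local algorithm* may be randomized. At each query point it learns the germ of $h$, and in particular all derivatives there.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose*
$$\zeta^2\le\rho\varepsilon,\qquad\min\{L,G\}\ge C\zeta,\qquad\Delta\ge C\varepsilon^2/\zeta,$$
*and put $T_0=G^2\Delta/(\zeta\varepsilon^2)$. In some dimension $n=O(T_0^2\log T_0)$ there is a distribution over $C^\infty$ functions satisfying Assumptions 1–3 with $D=\mathbb R^n$ and $x_0=0$, on which every local algorithm making at most $cT_0$ queries outputs an $(\varepsilon,\zeta)$-SOSP with probability at most $1/4$.*

**Remark 2.** *Fix $L,\rho,G,\Delta>0$ and take $\zeta=\sqrt{\rho\varepsilon}$. For small $\varepsilon$, the last term of (3) dominates. The worst-case query complexity over all dimensions is then*
$$\Theta\big(G^2\Delta\,\rho^{-1/2}\varepsilon^{-5/2}\big).$$

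The hard function has $N$ stages, each a chain of $M$ mostly short links. All the short links are cut off outside one ball of constant radius. One control function then serves every stage, so $G$ does not grow with $N$.

Fix smooth even functions from $\mathbb R$ to $[0,\infty)$, each constant outside a bounded interval, such that:

- $\Lambda(t)=t^2$ for $|t|\le2$.
- $\Gamma=0$ on $[-1,1]$, and $\Gamma(t)\ge1$ for $|t|\ge2$. Also $\Gamma''\ge0$ on $[-4,4]$, and $\Gamma''(t)\ge1$ for $2\le|t|\le4$.
- $\theta(t)=0$ for $|t|\le2$, and $\theta(t)=1$ for $|t|\ge3$.
- $\alpha(t)=0$ for $|t|\le3$, and $\alpha(t)=1$ for $|t|\ge4$.
- $\chi(t)=1$ for $|t|\le1/4$, and $\chi(t)=0$ for $|t|\ge1/2$.

Let $M\ge2$ and $N\ge1$. For $1\le i\le M$ put $\sigma_i=\max\{M^{-1/2},2^{i-M}\}$. Then $\sigma_M=1$, $1\le\sigma_{i+1}/\sigma_i\le2$ and $\sum_i\sigma_i^2\le3$. For $z\in\mathbb R^M$, define
$$S(z)=-\sigma_1^2\Lambda(z_1/\sigma_1)-\sum_{i=2}^M\sigma_i^2\,\Gamma(z_{i-1}/\sigma_{i-1})\,\Lambda(z_i/\sigma_i).$$

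The variable $x$ consists of blocks $x_{k,i}\in\mathbb R^d$, for $k\le N$ and $i\le M$. Let $x^\circ$ collect the blocks with $i<M$. Draw independent uniform unit vectors $u_{k,i}\in\mathbb R^d$, and put $z_{k,i}=\langle u_{k,i},x_{k,i}\rangle$ and $t_k=z_{k,M}$. With the convention $\alpha(t_0)=1$, define
$$\pi_k=\alpha(t_{k-1})\,\chi\Big(\sum_{j\ge k}\theta(t_j)^2\Big),\qquad Q=\chi\Big(\frac{\|x^\circ\|^2}{4R^2}\Big)\sum_{k=1}^N\pi_k\,S(z_{k,1},\dots,z_{k,M}),$$
$$h(x)=\frac12\|x\|^2+\chi\Big(\frac{\|x\|^2}{4R^2N}\Big)\Big(Q-K\sum_{k=1}^N\Gamma(t_k)\Big).\tag{7}$$
The absolute constants $K$ and $R\ge1$ are chosen in the next proof.

**Lemma 4.** *For an absolute constant $C_2\ge1$, the function (7) is $C_2$-smooth, its gradient is $(C_2,C_2\sqrt M)$-controlled, and $h(0)-h_*\le C_2N$.*

*Proof.* Here $C$ denotes absolute constants that may change from line to line. The $i$th term of $S$ involves only $z_{i-1}$ and $z_i$, and its partial derivatives of order $q\le3$ are $O(\sigma_i^{2-q})$. So $S$, $\nabla S$ and $\nabla^2S$ are bounded by $C$. Only the last term involves $z_M$, and its third derivatives are $O(1)$. Thus, for unit $v$,
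$$|\nabla^3S[w,w,v]|\le C\Big(\|w\|^2+\sqrt M\sum_{i<M}w_i^2\Big).$$

Let $m_k=\sum_{j\ge k}\theta(t_j)^2$. We have $\|\nabla m_k\|^2\le Cm_k$. In the coordinates $t_j$, its second and third derivatives are diagonal and bounded. Hence $\pi_k$ has bounded derivatives up to order three.

The closed supports of the $\pi_k$ are disjoint. Indeed, if $k<l$, then on the support of $\pi_l$ we have $|t_{l-1}|\ge3$ and so $m_k\ge1$. On the support of $\pi_k$ we have $m_k\le1/2$.

The two radial cutoffs have derivatives of order $q\le3$ bounded by $CR^{-q}$ and $C(R\sqrt N)^{-q}$, respectively. Therefore $Q$, $\nabla Q$ and $\nabla^2Q$ are bounded by a constant $C_0$ independent of $R\ge1$. Set $K=C_0+2$.

The last factor in (7) has value $O(N)$, gradient $O(\sqrt N)$ and Hessian $O(1)$. The product rule gives
$$h\ge-CN,\qquad\|\nabla h(x)-x\|\le C_1\sqrt N,\qquad\|\nabla^2h\|\le C,$$
with $C_1$ independent of $R\ge1$. Set $R=\max\{C_0,C_1\}+1$. Note that $h(0)=0$.

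In the product rule for $\nabla^3h$, every term is bounded by an absolute constant, except those in which all three derivatives fall on $S$. So, for unit $v$,
$$|\nabla^3h(x)[w,w,v]|\le C\|w\|^2+C\sqrt M\,\mathbf 1\{\|x^\circ\|\le2R\}\,\|w^\circ\|^2 .$$
The function $\psi=C'\sqrt M\sqrt{1+\|x^\circ\|^2}$ is convex and $C'\sqrt M$-Lipschitz. Where $\|x^\circ\|\le2R$, it satisfies
$$\nabla^2\psi[w,w]\ge C'\sqrt M(1+4R^2)^{-3/2}\|w^\circ\|^2 .$$
For a large absolute constant $C'$, the function $\psi+\frac C2\|x\|^2+\langle v,\nabla h\rangle$ is therefore convex for every unit $v$. □

**Lemma 5.** *If $|t_N|<2$, then $\|\nabla h(x)\|\ge1$ or $\lambda_{\min}(\nabla^2h(x))\le-1$.*

*Proof.* If $\|x\|\ge R\sqrt N$, then $\|\nabla h(x)\|\ge(R-C_1)\sqrt N\ge1$. Otherwise the outer cutoff equals $1$ near $x$. If in that case $\|x^\circ\|\ge R$, the gradient with respect to $x^\circ$ has norm at least $R-C_0\ge1$, because the $t_k$ do not depend on $x^\circ$. So we may assume that both cutoffs equal $1$ near $x$.

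If $2\le|t_j|\le4$ for some $j$, the second derivative of $h$ along $u_{j,M}$ is at most $1+C_0-K=-1$.

Otherwise, let $k-1$ be the last index with $|t_{k-1}|>4$, taking $k=1$ if there is none. Then $k\le N$, and $|t_j|<2$ for all $j\ge k$. Near $x$ we thus have $\pi_k=1$ and $Q=S(z_{k,1},\dots,z_{k,M})$.

Let $i$ be the first index with $|z_{k,i}|<2\sigma_i$. It exists because $i=M$ qualifies. Differentiate $h$ twice along $u_{k,i}$. The quadratic term contributes $1$. The $i$th term of $S$ contributes at most $-2$, since its factor $\Gamma$, if present, is at least $1$. Every other contribution is nonpositive, since $\Gamma''\ge0$ on $[-2,2]$ and $\Lambda\ge0$. The total is at most $-1$. □

**Lemma 6.** *Let $J=NM$ and $d=\lceil8R^2J\log(8J^2)\rceil$. The output of any local algorithm making fewer than $J$ queries satisfies $|t_N|<2$ with probability at least $3/4$.*

*Proof.* Number the pairs $(k,i)$ lexicographically as $1,\dots,J$. Obtain $h_j$ from (7) by replacing $z_{j+1},\dots,z_J$ with zero and leaving the norms unchanged. It depends only on $u_1,\dots,u_j$.

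We claim that $h=h_j$ near $x$ if either $\|x\|>2R\sqrt N$, or $|z_l|<M^{-1/2}$ for all $l\ge j$. In the first case the outer cutoff vanishes. In the second, consider an occurrence of $z_l$ with $l>j$. If it lies inside $\Gamma$, $\theta$ or $\alpha$, that factor vanishes near $x$ in both functions. If it lies inside $\Lambda$, it is multiplied by a factor $\Gamma$ or $\alpha$ depending on $z_{l-1}$, which also vanishes near $x$ in both. This proves the claim.

Fix the algorithm's random seed, pad it to $J-1$ queries, and regard its output as query $J$. Consider the auxiliary run in which query $x^{(j)}$ is answered using $h_j$. In this run $x^{(j)}$ is independent of $u_j,\dots,u_J$.

The spherical cap inequality states that $\mathbb P(|\langle u,v\rangle|\ge a)\le2e^{-da^2/2}$ for $\|v\|\le1$. For $l\ge j$, it gives
$$\mathbb P\big(\|x^{(j)}\|\le2R\sqrt N,\ |z_l(x^{(j)})|\ge M^{-1/2}\big)\le2e^{-d/(8R^2J)}\le\frac1{4J^2}.$$
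With probability at least $3/4$, none of these events occurs. By the claim and induction, the true run then equals the auxiliary run up to its output. In that case, an output of norm at most $2R\sqrt N$ has $|t_N|<M^{-1/2}<2$.

The argument says nothing about $t_N$ for an output of larger norm. So the lemma holds, and is used, only with the convention that such an output is replaced by $0$. This loses nothing for Theorem 2, because the proof of Lemma 5 shows that such an output has gradient norm at least $1$. □

*Proof of Theorem 2.* By Lemmas 5 and 6, after fewer than $NM$ queries the output has $\|\nabla h\|\ge1$ or $\lambda_{\min}(\nabla^2h)\le-1$, with probability at least $3/4$.

Put $a=4C_2\varepsilon$ and $b=2\zeta$, and let $\tilde h(x)=\frac{a^2}{b}h(bx/a)$. Gradients are multiplied by $a>\varepsilon$ and Hessians by $b>\zeta$. The corresponding output is therefore not an $(\varepsilon,\zeta)$-SOSP of $\tilde h$.

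By Lemma 4, $\tilde h$ is $2C_2\zeta$-smooth, its gradient is $(\zeta^2/\varepsilon,\,2C_2\zeta\sqrt M)$-controlled, and its initial gap is at most $8C_2^3N\varepsilon^2/\zeta$. Choose
$$M=\Big\lfloor\frac{G^2}{4C_2^2\zeta^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{\zeta\Delta}{8C_2^3\varepsilon^2}\Big\rfloor .$$
If the constant $C$ in the theorem is large enough, then $M\ge2$, $N\ge1$, and Assumptions 1–3 hold. Moreover $NM=\Theta(T_0)$ and $n=NMd=O(T_0^2\log T_0)$. □

## VI. Practical Implementation Issues

To run Algorithm 1 we need bounds on $\rho$ and $G$. We derive them for three families of problems. Propositions 1 and 2 are quantitative forms of the mixing and composition results in [15], [16].

### A. Piecewise Smooth Losses

**Proposition 1.** *Let $F_1,\dots,F_N$ be $L$-Lipschitz maps on $D$ with $\rho$-Lipschitz Jacobians. If $F$ is continuous and $F(x)\in\{F_1(x),\dots,F_N(x)\}$ for all $x$, then $F$ is $L$-Lipschitz and $(N^2\rho,N^2L)$-controlled.*

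*Proof.* Fix $x$. For all small $w$, continuity gives indices $i,j$ with
$$F(x+w)=F_i(x+w),\quad F(x-w)=F_j(x-w),\quad F_i(x)=F_j(x)=F(x).$$
So $F$ has pointwise Lipschitz constant at most $L$, and it is $L$-Lipschitz on the convex set $D$. Also,
$$\|\delta_wF(x)\|\le\rho\|w\|^2+\|(F_j-F_i)(x-w)\|\le\rho\|w\|^2+\delta_w\|F_i-F_j\|(x).$$

Let $\psi=\sum_{k<l}\|F_k-F_l\|$, which is $N^2L$-Lipschitz. By the triangle inequality, each of its terms has second difference at least $-2\rho\|w\|^2$. Thus (2) holds at $x$, with constant $N^2\rho$, for all small $w$.

A continuous function is convex if at each point its second differences are nonnegative for all small increments. Applying this to $\psi+\frac{N^2\rho}2\|\cdot\|^2+\langle v,F\rangle$ proves (2) for all $w$. □

Suppose $h$ is an average of $C^1$ losses whose gradients each satisfy Proposition 1. Then (3) becomes
$$O\Big(N^4\Delta\Big(\frac{\rho^2}{\zeta^3}+\frac{L^2}{\zeta\varepsilon^2}\Big)\Big).$$
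This does not depend on the number of samples, although $h$ may have exponentially many pieces. For the Huber loss of a $C^3$ model on a bounded domain, $N=3$.

The matrix factorization problem in [1] is also covered. Its penalty is $\lambda\sum_{i,j}l(X_{ij})$ for $X\in\mathbb R^{n\times k}$, where $l'(t)=(|t+\mu|-|t-\mu|)/(2\mu)$. We can take
$$\psi=\frac\lambda{2\mu}\sum_{i,j}\big(|X_{ij}+\mu|+|X_{ij}-\mu|\big),\qquad G=\frac{\lambda\sqrt{nk}}{\mu}.$$
The loss is a coercive polynomial, so Theorem 1 applies for every $\lambda,\mu>0$.

### B. Neural Networks

We define a *circuit with bound $B\ge1$* on $D$ recursively. Its nodes of depth $0$ are the coordinates. A node of positive depth has the form $\sigma(a)$, where $a=b+\sum_jc_jz_j$, the $z_j$ are nodes of smaller depth, and $\sum_j|c_j|\le B$. On an interval containing $a(D)$, the function $\sigma$ must be $B$-Lipschitz and $\sigma'$ must have total variation at most $B$.

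**Proposition 2.** *If every partial derivative of $h$ is a node of depth at most $d$, then $h$ is $n(7B^2)^d$-smooth and $\nabla h$ is $(0,n(7B^2)^d)$-controlled.*

*Proof.* Suppose all earlier nodes are $K$-Lipschitz and $(0,K)$-controlled. This holds at depth $0$ with $K=1$. Then $a$ is $BK$-Lipschitz and has a $BK$-Lipschitz control $\psi_a$.

The Jordan decomposition of $\sigma'$ gives $\sigma=\sigma_1-\sigma_2$, where $\sigma_1$ and $\sigma_2$ are convex with Lipschitz constants at most $2B$ and $B$. By convexity,
$$\delta_w(\sigma_i\circ a)(x)\ge2\sigma_i\Big(\frac{a(x+w)+a(x-w)}2\Big)-2\sigma_i(a(x))\ge-2B\,\delta_w\psi_a(x).$$
So both functions $\sigma_i\circ a+2B\psi_a$ are convex. Their difference is $\sigma(a)$, which is $B^2K$-Lipschitz. Their sum controls it and is $7B^2K$-Lipschitz. Induct on the depth, then add the controls of the $n$ partial derivatives. □

On bounded ranges, products are circuits of constant depth, since $ab=((a+b)^2-(a-b)^2)/4$. Consider a network with $k$ layers, with ELU (parameter $1$), softsign or squared ReLU activations, and with squared, squared hinge or Huber loss. Backpropagation expresses its gradient as a circuit of depth $O(k)$. On a bounded domain, $B$ is polynomial in the size of the computation and its largest intermediate value. For fixed depth, (3) is therefore polynomial in these quantities. Weight decay makes the objective coercive, so that $D$ can be taken bounded.

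### C. Non-smooth Regularizers

We return to (1). Let $f$ be $L$-smooth and $\rho$-Hessian Lipschitz on $\mathbb R^n$, and let $g$ be proper, closed and convex. Put $\beta=2L$ and
$$\mathcal E(z)=\max_x\Big\{f(x)-\frac\beta2\|x-z\|^2\Big\}+\min_y\Big\{g(y)+\frac\beta2\|y-z\|^2\Big\}.$$
Write $X(z)$ and $Y(z)$ for the unique optimizers. This difference of Moreau envelopes appears in [19]. It equals the augmented Lagrangian used in [1], evaluated at $(X,Y)$ with multiplier $-\nabla f(X)$.

**Theorem 3.** *In this setting, suppose that the proximal map $Y$ is $(0,G_g)$-controlled, that Assumption 1 holds, and that $\zeta\le L$. Run Algorithm 1 on $\mathcal E$ from $z_0=x_0-\nabla f(x_0)/\beta$, with $(L,\rho,G)$ replaced by $(6L,8\rho,2LG_g)$. Evaluate $X$, $Y$ and their Jacobians exactly. With probability at least $3/4$, the algorithm returns within*
$$O\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\rho^2\Delta}{\zeta^3}+\frac{L^2G_g^2\Delta}{\zeta\varepsilon^2}\Big)$$
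*iterations a point $\hat z$ such that $Y(\hat z)$ is a $(\frac32\varepsilon,\ \frac94\zeta+\frac{\rho\varepsilon}{2L},\ \frac23r)$-local minimum of $h$. Here $r$ is given by (4) for these constants.*

*Proof.* We have $\nabla\mathcal E=\beta(X-Y)$. The map $X$ is the inverse of $x\mapsto x-\nabla f(x)/\beta$. It is $2$-Lipschitz, and its Jacobian $(I-\nabla^2f(X)/\beta)^{-1}$ is $8\rho/\beta$-Lipschitz. The map $Y$ is $1$-Lipschitz. These facts give the stated constants.

Taking $x=Y(z)$ in the maximum shows $\mathcal E(z)\ge h(Y(z))\ge h_*$. Since $X(z_0)=x_0$, taking $y=x_0$ in the minimum shows $\mathcal E(z_0)\le h(x_0)$. So Theorem 1 applies to $\mathcal E$.

Let $\hat x=X(\hat z)$, $\hat y=Y(\hat z)$ and $v=\nabla\mathcal E(\hat z)=\beta(\hat x-\hat y)$. For $\|w\|\le2r/3$, put $x=\hat x+w$, $y=\hat y+w$ and $z=x-\nabla f(x)/\beta$. Then $X(z)=x$ and $\|z-\hat z\|\le\frac32\|w\|$. Hence
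$$\mathcal E(z)\le f(x)+g(y)+\Big\langle v,\,z-\frac{x+y}2\Big\rangle,$$
with equality at $w=0$. Theorem 1 gives $\mathcal E(z)-\mathcal E(\hat z)-\langle v,z-\hat z\rangle\ge-\frac\zeta2\|z-\hat z\|^2$. Combining the two inequalities,
$$f(\hat x+w)-f(\hat x)+g(\hat y+w)-g(\hat y)\ge\langle v,w\rangle-\frac{9\zeta}8\|w\|^2 .$$

Since $\|\hat x-\hat y\|\le\varepsilon/\beta$, the function $w\mapsto f(\hat y+w)-f(\hat x+w)$ has gradient norm at most $\varepsilon/2$ and Hessian norm at most $\rho\varepsilon/\beta$. Adding its Taylor lower bound at $0$ completes the proof. □

For an $\ell_1$ penalty, $Y_i(z)=(z_i-c)_+-(-z_i-c)_+$ for some $c>0$. The control $\sum_i(|z_i|-c)_+$ gives $G_g=\sqrt n$. Matrix problems are covered by the next result.

**Proposition 3.** *The projection $Z\mapsto Z_+$ of symmetric $p\times p$ matrices onto the positive semidefinite cone is $(0,5p^{5/2})$-controlled.*

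*Proof.* Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $Z$, and put
$$\psi=\sum_i(\lambda_i)_++2p\sum_{i<j}|\lambda_i-\lambda_j|+2\sum_{i<j}\sqrt{\lambda_i^2+\lambda_j^2}.$$
A symmetric convex function of the eigenvalues is convex in the matrix [20], so each of the three sums is convex. The eigenvalue map is $1$-Lipschitz in Frobenius norm [21], so $\psi$ is $5p^{5/2}$-Lipschitz.

By continuity, it suffices to check (2) along generic lines $Z+tH$. Matrices with a repeated eigenvalue form a set of codimension two. On a generic line the eigenvalues are therefore simple, and only finitely many matrices are singular. Where $\lambda_i=0$, the derivative of $Z_+$ jumps by a matrix of norm $|\lambda_i'|$. The derivative of the first sum in $\psi$ jumps by the same amount.

It remains to show $\|(Z_+)''\|_F\le\psi''$ at the other points. Work in an eigenbasis. The Daleckii–Krein formula [21] gives
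$$(Z_+)''_{ij}=2\sum_k\phi[\lambda_i,\lambda_k,\lambda_j]H_{ik}H_{kj},$$
where $\phi[\cdot,\cdot,\cdot]$ is the second divided difference of $\phi(t)=t_+$. First divided differences of $\phi$ lie in $[0,1]$. So a second divided difference is at most the reciprocal of the spread of its arguments in absolute value. For $i\ne j$, put
$$A_{ij}=\frac{H_{ij}^2}{|\lambda_i-\lambda_j|},\qquad B_{ij}=\frac{(\lambda_iH_{jj}-\lambda_jH_{ii})^2}{(\lambda_i^2+\lambda_j^2)^{3/2}},$$
and let $A$ and $B$ be their sums over $i<j$.

A term with $k\notin\{i,j\}$ is at most $A_{ik}+A_{kj}$ in absolute value. Terms with $i=j=k$ vanish. For $i\ne j$, the two terms with $k\in\{i,j\}$ vanish unless $\lambda_i\lambda_j<0$. In that case their sum has absolute value
$$\frac{2|H_{ij}|\,|\lambda_iH_{jj}-\lambda_jH_{ii}|}{(\lambda_i-\lambda_j)^2}\le A_{ij}+B_{ij}.$$
Summing over all entries gives $\|(Z_+)''\|_F\le(4p+2)A+2B$.

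Finally, $\lambda_i'=H_{ii}$ and $\lambda_i''=2\sum_{j\ne i}H_{ij}^2/(\lambda_i-\lambda_j)$. A symmetric convex function $\vartheta(\lambda)$ that is smooth at $\lambda$ thus has second derivative
$$\sum_{i,j}\partial_{ij}\vartheta\,H_{ii}H_{jj}+2\sum_{i<j}\frac{\partial_i\vartheta-\partial_j\vartheta}{\lambda_i-\lambda_j}H_{ij}^2,$$
and both parts are nonnegative. For $\sum_{i<j}|\lambda_i-\lambda_j|=\sum_i(p+1-2i)\lambda_i$, the second part is at least $4A$. For $\sum_{i<j}(\lambda_i^2+\lambda_j^2)^{1/2}$, the first part equals $B$. Hence $\psi''\ge8pA+2B\ge\|(Z_+)''\|_F$. □

This covers the constraint $Z\succeq0$. For a nuclear norm penalty on $p_1\times p_2$ matrices, $Y(Z)$ is the upper right block of
$$(\bar Z-cI)_+-(-\bar Z-cI)_+,\qquad\text{where }\bar Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}.$$
So $G_g=O((p_1+p_2)^{5/2})$. In both cases Theorem 3 gives a polynomial iteration bound, with no assumption of strict complementarity or of an eigenvalue gap.

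## VII. Conclusion

A Lipschitz, $(\rho,G)$-controlled gradient suffices for escaping saddle points, even when the Hessian jumps at the saddle itself. The jumps add a term of order $G^2\Delta/(\zeta\varepsilon^2)$ to the query complexity, and in the regime of Theorem 2 no local algorithm avoids it. The lower bound concerns the whole controlled class in high dimension. Whether explicit subclasses, such as sums of Huber losses, admit a smaller exponent remains open.
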